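\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{The Cost of Non-Lipschitz Local Hessians\\ in Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLDBO algorithm of Dong, Ma, Yang and Yin solves decentralized bilevel problems at the rate $O(1/K)$ in $K$ communication rounds, with no gradient heterogeneity assumption. It assumes that every agent's lower-level function has a Lipschitz Hessian, although smoothness of the overall objective needs this only for the average. We show that this local assumption cannot be weakened. Suppose that the average Hessian is Lipschitz, the local Hessians have a concave modulus of continuity $\omega$ that is not Lipschitz, and the other standard Lipschitz constants are normalized to one. For condition number $\kappa\ge 8$, mixing parameter $\rho\in[1/2,1)$, initial gap $\Delta$ and sufficiently small $\eps$, finding an $\eps$-stationary point takes
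\[
\Theta\Big(\frac{\kappa^3\Delta}{\eps^2\sqrt{1-\rho}}\,\log\frac{\omega(\eps)}{\eps}\Big)
\]
rounds in the worst case over all network sizes and dimensions, with absolute constants. The lower bound holds for randomized algorithms with unlimited messages and any dimension-independent number of derivative queries. It persists when the agents' gradients and Hessians differ by amounts that vanish with $\eps$. SLDBO itself loses more. With constant step sizes, its worst case is $\Omega(\eps^{-1-1/\nu})$ iterations for $\nu$-H\"older local Hessians, and is infinite for bounded ones.
\end{abstract}

\section{Introduction}
In decentralized bilevel optimization (DBO), $n$ agents communicate over a network to solve
\begin{equation}\label{DBO}
\min_{x\in\R^p}\ \Phi(x)=F(x,y^*(x)),\quad \mathrm{s.t.}\ \ y^*(x)=\arg\min_{y\in\R^q}f(x,y),
\end{equation}
where $F=\frac1n\sum_iF_i$, $f=\frac1n\sum_if_i$, and agent $i$ can access only $F_i$ and $f_i$. When $f(x,\cdot)$ is strongly convex, the hypergradient is
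\begin{equation}\label{hg}
\nabla\Phi(x)=\nabla_1F-\nabla^2_{12}f\,v^*(x),\qquad v^*(x)=[\nabla^2_{22}f]^{-1}\nabla_2F,
\end{equation}
with all derivatives taken at $(x,y^*(x))$. We call $x$ an $\eps$-stationary point if $\|\nabla\Phi(x)\|\le\eps$.

Early DBO methods \cite{CHM,CHMB} approximate \eqref{hg} by inner loops whose length grows with the horizon $K$, and several distributed methods assume that the gradients $\nabla_2f_i$ are close to their average \cite{CHMB,SimFBO}. Dong, Ma, Yang and Yin \cite{SLDBO} removed both features. Their algorithm SLDBO combines the single-loop scheme of \cite{SOBA} with gradient tracking and a projection. It achieves $\min_{k<K}\|\nabla\Phi(\bar x^k)\|^2=O(1/K)$ with a constant number of rounds per iteration, and its step sizes depend on the network only through the spectral gap.

The analysis in \cite{SLDBO}, like the later unified analysis in \cite{SPARKLE}, requires each $\nabla^2f_i$ to be Lipschitz. Together with the projection, this controls the increments of the tracked directions. Problem \eqref{DBO} itself does not call for this requirement, since $\nabla\Phi$ is already Lipschitz when the \emph{average} Hessian is. The two conditions can be far apart. For instance, a squared hinge loss smoothed over a width $\delta$ has a bounded Hessian with Lipschitz constant of order $1/\delta$. An average over many agents can be much smoother, because few of them have a sample near the kink at any given point. The local Lipschitz condition therefore acts as a bound on the heterogeneity of third derivatives. We ask whether this last condition can be removed as well, without bringing back the logarithmic overhead.

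The closest known results are the following.
\begin{itemize}
\item (Decentralized nonconvex optimization, \cite{SH,LD}) Single-level problems require $\Omega(\eps^{-2}/\sqrt{1-\rho})$ rounds, where $1-\rho$ is the spectral gap. The proofs divide a chain function between two distant groups of agents, as in \cite{Scaman}. These bounds contain no logarithm.
\item (Local and global smoothness, \cite{Mudag,YK}) In convex consensus optimization, Ye et al.\ obtain rates in terms of global constants at the price of a logarithmic factor. Yarmoshik and Klimenko use expanders to show that a logarithm of the ratio between local and global smoothness constants is unavoidable. We use the same principle of small, distant groups. In our setting, however, all local gradients are $1$-Lipschitz, so the logarithm must have a different source.
\item (Centralized bilevel optimization, \cite{CJZ}) Chen, Ji and Zhang prove an $\Omega(\kappa^{5/2}\eps^{-2})$ lower bound and an $\widetilde O(\kappa^{7/2}\eps^{-2})$ upper bound, where $\kappa$ is the condition number. Their hard lower level is quadratic, so the regularity of the Hessian plays no role in it.
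\item (Stochastic bilevel optimization, \cite{KKL,PY}) Kwon, Kwon and Lyu hide a chain behind a truncated coupling with a scalar lower-level variable. Pan and Yang put only the small, informative part of a chain behind such a coupling. Our construction uses both ideas, at many scales at once.
\end{itemize}

\paragraph{Main contributions.}
We keep the other assumptions of \cite{SLDBO}, let the average Hessian be Lipschitz, and give the local Hessians a concave modulus $\omega$. First, we prove that the factor $\log(\omega(\eps)/\eps)$ is unavoidable in the worst case over network sizes and dimensions. Hence a rate $O(1/K)$ that is uniform in $n$ is possible if and only if $\omega$ is Lipschitz. Small gradient heterogeneity does not change this conclusion. Second, we give an algorithm that matches the lower bound for every non-Lipschitz $\omega$ once $\eps$ is small. The match includes the dependence on $\kappa\ge8$, on $\rho\in[1/2,1)$ and on the initial gap. Third, we show that SLDBO with constant step sizes is polynomially slower than this optimum when the local Hessians are only H\"older continuous.

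\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\cP_r$ for the projection onto the centered ball of radius $r$. For a collection $z=(z_1,\dots,z_n)$ of local vectors, $\bar z$ is the average, $z_\perp=(z_i-\bar z)_i$ and $|z|^2=\frac1n\sum_i\|z_i\|^2$. A single vector is identified with $n$ copies of itself. Local maps and projections act on collections agent by agent. The letters $c$ and $C$ denote positive absolute constants.

\section{A Finite-Difference Algorithm for Decentralized Bilevel Optimization}
This section specifies the problem class and the model of computation, and then gives the algorithm that attains our lower bound.

\subsection{Assumptions}
Throughout, $\kappa=1/\sigma\ge8$, $\Delta,\zeta>0$ and $\rho\in[1/2,1)$. A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(t)\ge\min\{t,1\}$. Then $\omega(t)/t$ is nonincreasing, and we call $\omega$ \emph{Lipschitz} if this ratio is bounded. For $\eps\le1$ we put
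\[
M:=\omega(\eps)/\eps\in[1,1/\eps].
\]

\begin{assumption}\label{A1}
The functions in \eqref{DBO} satisfy the following for $i=1,\dots,n$.
\begin{enumerate}[(a)]
\item $F_i$, $\nabla F_i$ and $\nabla f_i$ are $1$-Lipschitz, $f_i$ is $C^2$, and $f_i(x,\cdot)$ is $\sigma$-strongly convex.
\item The average Hessian $\nabla^2f$ is $1$-Lipschitz.
\item $\|\nabla^2f_i(z)-\nabla^2f_i(z')\|\le2\omega(\|z-z'\|)$ for all $z\ne z'$ in $\R^{p+q}$.
\item $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla_2f_i(0,0)\|\le\zeta$.
\end{enumerate}
\end{assumption}

The choice $\omega(t)=\min\{t,1\}$ gives the setting of \cite{SLDBO} with normalized constants. For $\omega\equiv1$, part (c) follows from (a). Part (d) concerns only the starting point.

\begin{assumption}[Network topology]\label{A2}
The matrix $W=(w_{ij})$ is nonnegative, symmetric and doubly stochastic, and $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le\rho$. Agents $i$ and $j$ are neighbors if $w_{ij}>0$.
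\end{assumption}

A \emph{$K$-round algorithm} operates at times $0,1,\dots,K$. At each time, agent $i$ adaptively queries at most $N$ points and receives the values and all existing derivatives of $F_i$ and $f_i$ there. Between consecutive times it sends arbitrary messages to its neighbors. The agents know the network and the parameters, and they may share random bits. At the end, an observer who sees all their data lists at most $N$ points. The algorithm \emph{succeeds} if one of these is $\eps$-stationary. The budget $N$ may depend on everything except the dimensions $p,q$ and the unknown functions. Listing the averages $\bar x^k$ gives the criterion of \cite{SLDBO}.

Let $\cK(\eps)$ be the least $K$ such that, on every network satisfying Assumption~\ref{A2}, some $K$-round algorithm succeeds with probability at least $1/2$ on every problem satisfying Assumption~\ref{A1}.

\subsection{The Proposed Algorithm}
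We first recall SLDBO. At its current iterates, agent $i$ computes
\[
d_{y,i}=\nabla_2f_i,\qquad d_{v,i}=\nabla_2F_i-\nabla^2_{22}f_i\,v_i,\qquad d_{x,i}=\nabla_1F_i-\nabla^2_{12}f_i\,v_i .
\]
Each direction has a tracker $t^k=Wt^{k-1}+d^k-d^{k-1}$ with $t^{-1}=d^{-1}=0$, and
\begin{equation}\label{sldbo}
x^{k+1}=W(x^k-\alpha t_x^k),\quad y^{k+1}=W(y^k-\beta t_y^k),\quad v^{k+1}=\cP_\kappa[W(v^k+\eta t_v^k)].
\end{equation}
Under Assumption~\ref{A1}, $d_{v,i}$ and $d_{x,i}$ need not be Lipschitz in $(x,y)$. We replace them by the two blocks of
\begin{equation}\label{D}
D_i(x,y,v)=(D_{1,i},D_{2,i}):=\nabla F_i(x,y)-\frac{\nabla f_i(x,y+hv)-\nabla f_i(x,y)}{h}.
\end{equation}

Two subroutines are specified in Appendix~\ref{basic}. The gossip routine $\Mix_\gamma$ preserves $\bar z$ and multiplies $|z_\perp|$ by at most $\gamma$. The routine $\Solve_\tau(g;z)$ starts from $z$ and approximates the zero of $\frac1n\sum_ig_i$ with relative accuracy $\tau$. The constants are
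\begin{equation}\label{const}
\alpha=\frac1{8\kappa^3},\quad \tau=\frac1{100\kappa^2},\quad h=\frac{\tau\eps}{\kappa^2},\quad \Lambda=\frac{3\kappa^2M}{\tau},\quad \gamma=\frac{\tau^2}{\Lambda},\quad \tau_0=\frac{\tau\eps}{3\kappa\Lambda(1+\zeta)}.
\end{equation}

\begin{algorithm}[h]
\caption{A finite-difference algorithm for DBO}\label{alg}
Write $g^k_{y,i}=\nabla_2f_i(x_i^k,\cdot)$ and $g^k_{v,i}=-D_{2,i}(x_i^k,y_i^k,\cdot)$.

\smallskip
\textbf{Initialization.} Set $x^0=0$, $y^0=\Solve_{\tau_0}(g_y^0;0)$ and $v^0=\cP_\kappa[\Solve_{\tau_0}(g_v^0;0)]$. Set $d_y^0=g_y^0(y^0)$, $d_v^0=g_v^0(v^0)$, $d_x^0=D_1(x^0,y^0,v^0)$, and $t^0=\Mix_{\tau_0}(d^0)$ for each of the three directions.

\smallskip
\textbf{For} $k=1,\dots,\lceil32\kappa^3\Delta/\eps^2\rceil$, perform the following updates. Whenever a direction $d^k$ is computed, update its tracker by $t^k=\Mix_\gamma(t^{k-1}+d^k-d^{k-1})$.
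\begin{align*}
x^k&=\Mix_\gamma\big(x^{k-1}-\alpha\cP_\eps[t_x^{k-1}]\big);\\
d_y^k&=g_y^k(y^{k-1}),\qquad y^k=\Mix_\gamma\big(\Solve_\tau(g_y^k-d_y^k+t_y^k;\,y^{k-1})\big);\\
d_v^k&=g_v^k(v^{k-1}),\qquad v^k=\cP_\kappa\big[\Solve_\tau(g_v^k-d_v^k+t_v^k;\,v^{k-1})\big];\\
d_x^k&=D_1(x^k,y^k,v^k).
\end{align*}
\end{algorithm}

\begin{remark}
The components of Algorithm~\ref{alg} are known: finite differences with a projected auxiliary variable \cite{Fde,PY,YWL}, warm-started inner solvers \cite{JYL}, and tracking with repeated gossip \cite{Mudag}. They are arranged here so that the high-accuracy routine $\Mix_\gamma$ is called only five times per outer iteration. After initialization, the cost of the inner solvers does not depend on $\eps$ or $\omega$.
\end{remark}

\section{Complexity Results}
In the following statements, $\eps_0>0$ depends only on $\kappa$, $\Delta$ and $\zeta$, and $\omega$ is any modulus. The lower bound applies to each network separately.

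\begin{theorem}\label{lower}
Let $\eps\le\eps_0$. Suppose that the network contains two sets $S_1,S_2$ at graph distance $d\ge1$, each with at least $n/(6\sqrt M)$ agents. Then every $K$-round algorithm with
\[
K\le c\,\kappa^3\Delta\,d/\eps^2
\]
fails with probability at least $2/3$ on some problem satisfying Assumption~\ref{A1}. In this problem all $F_i$ are equal, and at every point
\begin{equation}\label{similar}
\|\nabla f_i-\nabla f\|\le C\eps^{3/2},\qquad\|\nabla^2f_i-\nabla^2f\|\le C\eps^{1/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{upper}
Let $\eps\le\eps_0$ and let Assumptions~\ref{A1} and~\ref{A2} hold. Then Algorithm~\ref{alg} achieves $\min_k\|\nabla\Phi(\bar x^k)\|\le\eps$ in at most
\[
\frac{C\kappa^3\Delta}{\eps^2\sqrt{1-\rho}}\big(\log M+\sqrt\kappa\log^2\kappa\big)
\]
rounds. Its messages are vectors in $\R^p$ or $\R^q$, and each agent evaluates at most $C\kappa^{7/2}(\log\kappa)\Delta/\eps^2$ gradients.
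\end{theorem}

Lemma~\ref{network} supplies a network with $d\ge c\log(2M)/\sqrt{1-\rho}$. Combining it with the two theorems gives our main result.

\begin{corollary}\label{main}
For $\eps\le\eps_0$,
\[
c\log(2M)\ \le\ \frac{\eps^2\sqrt{1-\rho}}{\kappa^3\Delta}\,\cK(\eps)\ \le\ C\big(\log M+\sqrt\kappa\log^2\kappa\big).
\]
\begin{description}
\item[(a) Necessity of Lipschitz local Hessians.] For fixed $\kappa,\Delta,\zeta,\rho$, we have $\cK(\eps)=O(\eps^{-2})$ if and only if $\omega$ is Lipschitz.
\item[(b) Tight complexity.] If $\omega$ is not Lipschitz, then for all $\eps$ below a threshold depending on $\kappa,\Delta,\zeta,\omega$, and with absolute constants,
\[
\cK(\eps)=\Theta\Big(\frac{\kappa^3\Delta}{\eps^2\sqrt{1-\rho}}\log\frac{\omega(\eps)}{\eps}\Big).
\]
\end{description}
\end{corollary}

For $\omega(t)=\min\{t^\nu,1\}$ with $0\le\nu<1$, the logarithm equals $(1-\nu)\log(1/\eps)$. The best guarantee on $\|\nabla\Phi\|^2$ after $K$ rounds is then of order $(\log K)/K$. By \eqref{similar}, the hard problems satisfy the gradient heterogeneity conditions of \cite{CHMB,SimFBO} with vanishing additive constants, so those conditions cannot replace Lipschitz local Hessians. The lower bound also applies in the original setting of \cite{SLDBO}, where it reads $\Omega(\kappa^3\Delta\eps^{-2}/\sqrt{1-\rho})$.

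\begin{remark}
Corollary~\ref{main} concerns guarantees that are uniform in $n$, as the one in \cite{SLDBO} is. The hard network grows as $\eps$ decreases. On a fixed network, exact averaging can replace $\Mix$, and then $O(\eps^{-2})$ rounds suffice with a constant proportional to the diameter. For non-Lipschitz $\omega$ and small $\eps$ the diameter is unavoidable: once $n\le6\sqrt M$, Theorem~\ref{lower} applies to any two single agents.
\end{remark}

The last result concerns SLDBO itself. Put $\omega^{-1}(u)=\inf\{t>0:\omega(t)\ge u\}$.

\begin{theorem}\label{fail}
Let $\eps\le\eps_0$, let $n=2$, and let $W$ have eigenvalues $1$ and $\rho$. For all constant step sizes $\alpha,\beta,\eta>0$ there is a problem satisfying Assumption~\ref{A1}, with $p=q=1$, $F_1=F_2$ and $f$ quadratic, on which SLDBO started at $(0,y^*(0),v^*(0))$ satisfies
\[
\|\nabla\Phi(\bar x^k)\|>\eps\qquad\text{for all }k\le\frac{\Delta}{4\eps\,\omega^{-1}(C\eps)}.
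\]
The right-hand side is of order $\eps^{-1-1/\nu}$ for $\omega(t)=\min\{t^\nu,1\}$ with $0<\nu\le1$, and it is infinite for $\omega\equiv1$.
\end{theorem}

\noindent\textbf{Roadmap of the Proof.}
The main work is in Theorem~\ref{lower}. We construct a function whose stationary points can be located only by learning $T\asymp\kappa^3\Delta/\eps^2$ random directions in order, as in \cite{CDHS}. It decomposes as
\[
G=Q_1+Q_2+\sum\nolimits_{k<k_0}P_k+P_\infty .
\]
Only $Q_1$ reveals new odd directions, and only $Q_2$ reveals new even ones. Both are bounded independently of $T$. We place them in the lower-level functions of $S_1$ and $S_2$ with weights $n/|S_1|$ and $n/|S_2|$. This can make some local third derivatives large, but it barely changes any gradient or Hessian. Each new direction then costs $d$ rounds.

The remaining terms store the accumulated decrease of $\Phi$. Curvature of $F$ contributes only $O(\kappa^2)$ to the curvature of $\Phi$, so to reach $\kappa^3$ most of these terms must also enter $f$, whose third derivative is bounded. We therefore organize the chain as a binary counter. The term $P_k$ has size $2^k$ and varies on the scale $(3/2)^k$. It adds $O((8/9)^k)$ to the third derivative of $f$, and these contributions are summable. All details are in the Appendix.

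\section{Concluding Remarks}
Under Assumption~\ref{A1}, Lipschitz continuity of the local Hessians is exactly what is needed for the rate of \cite{SLDBO} to hold uniformly in the number of agents. Any weaker modulus costs the factor $\log(\omega(\eps)/\eps)$ in communication, and our bounds are then tight for small $\eps$. For Lipschitz $\omega$ they differ by a factor $\sqrt\kappa\log^2\kappa$, and we make no claim of tightness in $\kappa$ in that case. Our lower bound also needs high dimension, and we have not studied stochastic oracles.

\appendix
\section{Proof of the Complexity Results}
Auxiliary symbols are local to each subsection, except that Appendix~\ref{sec:lower} continues Appendix~\ref{sec:chain}.

\subsection{Subroutines and Basic Lemmas}\label{basic}
Let $a_\rho=\operatorname{arccosh}(1/\rho)$, which is of order $\sqrt{1-\rho}$ on $[1/2,1)$. As in \cite{Scaman}, $\Mix_\gamma$ is Chebyshev-accelerated gossip. It multiplies by $\mathsf T_m(W/\rho)/\mathsf T_m(1/\rho)$, where $\mathsf T_m$ is the Chebyshev polynomial of degree $m=\lceil\log(2/\gamma)/a_\rho\rceil$. This takes $m$ rounds, preserves averages, and multiplies $|z_\perp|$ by at most $1/\cosh(ma_\rho)\le\gamma$.

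\begin{lemma}\label{network}
For every $M\ge1$, some network satisfying Assumption~\ref{A2} contains two sets of at least $n/(6\sqrt M)$ agents each, at distance at least $\log(4M)/(12a_\rho)$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\log(4M)/(12a_\rho)\rfloor$. If $m=0$, take two agents and $W=\frac12\mathbf 1\mathbf 1^\top$. Otherwise choose a rational $\lambda\in[e^{2a_\rho},e^{3a_\rho}]$ and form layers $k=0,\dots,3m-1$ with sizes $n_k$ proportional to $\lambda^k$. Let $P$ be the walk on the layers that moves up with probability $\pi_+=\lambda/(1+\lambda)$ and down with probability $\pi_-=1/(1+\lambda)$, staying in place when the move is impossible. For $i$ in layer $k$ and $j$ in layer $l$, put $w_{ij}=P_{kl}/n_l$. This matrix is stochastic, and it is symmetric because $n_kP_{kl}=n_lP_{lk}$.

The matrix $W$ annihilates vectors that sum to zero on every layer, and it acts as $P$ on vectors that are constant on layers. On the differences $\delta_k=u_{k+1}-u_k$ of such a vector, $P$ acts by $\delta_k\mapsto\pi_+\delta_{k+1}+\pi_-\delta_{k-1}$ with zero boundary values. This map is similar to a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\pi_+\pi_-}$. So all nontrivial eigenvalues of $W$ have modulus at most $2\sqrt\lambda/(1+\lambda)\le1/\cosh a_\rho=\rho$.

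The first $m$ layers and the last $m$ layers are at distance $m+1$. Each of these sets contains a fraction at least $1/(3\lambda^{2m})\ge1/(6\sqrt M)$ of the agents.
\end{proof}

The routine $\Solve_\tau(g;z)$ sets $\gamma'=\tau/(300\kappa^3)$ and $z^0=w^0=\Mix_{\gamma'}(z)$. It iterates
\[
z^{t+1}=\Mix_{\gamma'}\big(w^t-g(w^t)\big),\qquad w^{t+1}=z^{t+1}+\tfrac{1-\sqrt\sigma}{1+\sqrt\sigma}\,(z^{t+1}-z^t),
\]
and returns $z^J$ with $J=\lceil2\sqrt\kappa\log(4\kappa/\tau)\rceil$. For $\tau\le1$ this takes at most $C\sqrt\kappa\log^2(\kappa/\tau)/\sqrt{1-\rho}$ rounds.

\begin{lemma}\label{solve}
Let $\tau\le1$, let each $g_i$ be the $1$-Lipschitz gradient of a $\sigma$-strongly convex function, and let $\sum_ig_i(\hat z)=0$. Then $|\Solve_\tau(g;z)-\hat z|\le\tau E$, where $E=|z-\hat z|+|g(\hat z)|$.
\end{lemma}
\begin{proof}
Let $U$ be the average of the $n$ functions. The averages $\bar z^t,\bar w^t$ follow Nesterov's method for $U$, with a gradient error $\|e_{t+1}\|\le|w^t_\perp|$ in the step that produces $\bar z^{t+1}$. For this method, \cite[Proposition~4]{SLB} states that, with $\lambda=1-\sqrt\sigma$,
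\[
U(\bar z^t)-U(\hat z)\le\lambda^t\Big(\sqrt{2(U(\bar z^0)-U(\hat z))}+\sqrt{2\kappa}\sum\nolimits_{j=1}^t\lambda^{-j/2}\|e_j\|\Big)^2 .
\]
By strong convexity and smoothness,
\begin{equation}\label{agd}
\|\bar z^t-\hat z\|\le\sqrt{2\kappa}\,\lambda^{t/2}E+4\kappa^{3/2}\max_{j\le t}\|e_j\|.
\end{equation}
We claim that $|z^t_\perp|\le\delta:=\tau E/(30\kappa^2)$ for all $t$. This is true for $t=0$. If it holds up to time $t$, then $|w^j_\perp|\le3\delta$ for $j\le t$, so the last term of \eqref{agd} is at most $0.4\tau E$. Hence $|w^t-\hat z|\le3(\sqrt{2\kappa}+1)E$. Since $w\mapsto w-g_i(w)$ is nonexpansive,
\[
|z^{t+1}_\perp|\le\gamma'\big(|w^t-\hat z|+|g(\hat z)|\big)\le10\gamma'\sqrt\kappa E\le\delta .
\]
This proves the claim. Finally $\lambda^{J/2}\le\tau/(4\kappa)$, so \eqref{agd} gives $|z^J-\hat z|\le0.5\tau E+0.4\tau E+\delta\le\tau E$.
\end{proof}

\subsection{A Chain with Many Scales}\label{sec:chain}
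Fix $C^\infty$ functions on $\R$ with compactly supported derivatives and the following properties.
\begin{itemize}
\item $a$ is nonincreasing, $a=1$ on $(-\infty,1]$ and $a=0$ on $[2,\infty)$. Put $b(t)=1-a(t-2)$, so that $b=0$ on $(-\infty,3]$ and $b=1$ on $[4,\infty)$.
\item $\varphi_0$ and $\varphi$ are nonincreasing, take values in $[-16,0]$, and are constant on $[5,\infty)$.
\item $\varphi_0'=-1$ on $[-1,1]$, while $\varphi'=-1$ on $[-10,-1]\cup[1,4]$ and $\varphi'=0$ on $[-\frac12,\frac12]$.
\end{itemize}
Let $r_\ell=(3/2)^\ell$ and $A_\ell=80\cdot2^\ell-64r_\ell$, so that $A_0=16$ and $A_{\ell+1}=2A_\ell+32r_\ell$. We define $G_\ell:\R^{2^\ell}\to\R$ recursively, starting from $G_0=\varphi_0$. For $z',z''\in\R^{2^\ell}$ with last entries $m$ and $e$, respectively, set
\begin{align}
G_{\ell+1}(z',z'')&=a(m/r_\ell)\,G_\ell(z')+b(m/r_\ell)\,G_\ell(z'')+E_\ell(m,e),\label{rec}\\
E_\ell(m,e)&=A_\ell\big(a(m/r_\ell)-1\big)+r_\ell\,\varphi(m/r_\ell)+b(m/r_\ell)\,r_\ell\,\varphi(e/r_\ell).\nonumber
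\end{align}
The \emph{level} $\ell(j)$ of an index $j$ is the exponent of the largest power of $2$ dividing $j$.

\begin{lemma}\label{chain}
The function $G_\ell$ takes values in $[-A_\ell,0]$ and is nonincreasing in every coordinate. If $z_j\ge-10r_{\ell(j)}$ for all $j<2^\ell$ and $|z_{2^\ell}|\le r_\ell$, then $\partial_jG_\ell(z)\le-1$ for some $j$.
\end{lemma}
\begin{proof}
We use induction, the case $\ell=0$ being clear. Write $r=r_\ell$. The range of $G_{\ell+1}$ follows from \eqref{rec} and $a+b\le1$. Next,
\[
G_{\ell+1}+A_\ell=a(m/r)\big[G_\ell(z')+A_\ell\big]+r\varphi(m/r)+b(m/r)\big[G_\ell(z'')+r\varphi(e/r)\big].
\]
The first bracket is nonnegative and the second is nonpositive. So every term produced by the product rule in a partial derivative is nonpositive. This proves monotonicity, and it remains to find one such term that is at most $-1$.

If $|m|\le r$, then $a(m/r)=1$ and we apply the induction hypothesis to $z'$. If $m\in[-10r,-r]\cup[r,4r]$, then $\varphi'(m/r)=-1$. If $m>4r$, then $b(m/r)=1$. In that case either $|e|\le r$ and the hypothesis applies to $z''$, or $r<|e|\le3r/2$ and $\varphi'(e/r)=-1$.
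\end{proof}

Let $T=2^L$. A \emph{block} is a dyadic interval $\{i2^\ell+1,\dots,(i+1)2^\ell\}\subseteq\{1,\dots,T\}$. For a block $J$ of size $2^{\ell+1}$, let $e(J)$ be its last index and let $m(J)$ be the last index of its left half. The index $m(J)$ has level $\ell$. For a block $I$, let $\Gamma_I$ be the product, over all blocks $J\supsetneq I$, of $a(z_{m(J)}/r_{\ell(m(J))})$ if $I$ lies in the left half of $J$, and of $b(z_{m(J)}/r_{\ell(m(J))})$ otherwise. Unrolling \eqref{rec} gives
\begin{equation}\label{unroll}
G_L(z)=\sum_{j=1}^T\Gamma_{\{j\}}\,\varphi_0(z_j)+\sum_{k=0}^{L-1}\ \sum_{|I|=2^{k+1}}\Gamma_I\,E_k(z_{m(I)},z_{e(I)}).
\end{equation}

Call $I$ \emph{active} at $z$ if every factor $a$ in $\Gamma_I$ has argument at most $2$ and every factor $b$ has argument at least $3$. At most one block of each size is active, and any block containing an active block is active. If $I$ is inactive, then $\Gamma_I$ vanishes near $z$. The last index of a block is either $T$ or $m(J)$ for a larger block $J$ containing it. Thus, near $z$, the function $G_L$ depends only on $z_T$ and on the coordinates $z_{m(J)}$ with $J$ active. Moreover, $z_j$ enters \eqref{unroll} only through the ratios $z_j/r_k$ with $k\le\ell(j)$. We conclude that
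\begin{equation}\label{sparse}
\text{at most one $j$ of each level has $\partial_jG_L(z)\ne0$, and such a $j$ has $z_j\le5r_{\ell(j)}$.}
\end{equation}

We now hide the coordinates. Let $u_1,\dots,u_T$ be unit vectors in $\R^{p_0}$. For $w=(w_0,\dots,w_L)\in(\R^{p_0})^{L+1}$ put $z_j(w)=\langle u_j,w_{\ell(j)}\rangle$. Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$, $0\le\chi'\le\frac12$, and $\chi'=\frac12$ on $[2,\infty)$. With $R=640\|a'\|_\infty T$, define
\[
B(w)=a(\|w\|/R),\qquad V_{\ell,k}(w)=r_k\,\chi(\|w_\ell\|/r_k),\qquad G(w)=B(w)\,G_L(z(w))+\sum_{\ell=0}^LV_{\ell,\ell}(w).
\]

\begin{lemma}\label{grad}
We have $G\ge-80T$, and $G(w)\le0$ for $\|w\|\le1$. If $|z_T(w)|\le1$ or $\|w\|\ge R$, then $\|\nabla G(w)\|\ge1/4$.
\end{lemma}
\begin{proof}
The bounds on $G$ follow from Lemma~\ref{chain}. Suppose first that $\|w_\ell\|\ge10r_\ell$ for some $\ell$, and put $\hat w=w_\ell/\|w_\ell\|$. By \eqref{sparse} and monotonicity,
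\[
\nabla_{w_\ell}G=\tfrac12\hat w-\lambda u_j+G_L\nabla_{w_\ell}B
\]
for some $j$ and some $\lambda\ge0$, where $\lambda=0$ unless $\langle u_j,\hat w\rangle\le\frac12$. Hence $\|\frac12\hat w-\lambda u_j\|^2\ge\frac14-\frac\lambda2+\lambda^2\ge\frac3{16}$. The last term has norm at most $\frac18$, and $\frac{\sqrt3}4-\frac18>\frac14$.

Otherwise $\|w_\ell\|<10r_\ell$ for all $\ell$. Then $\|w\|<R$, so $B=1$ near $w$ and $|z_T|\le1$ by hypothesis. Lemma~\ref{chain} gives an index $j$ with $\partial_jG_L\le-1$. By \eqref{sparse}, $\|\nabla_{w_{\ell(j)}}G\|\ge1-\frac12$.
\end{proof}

Next we separate the scales. Let $Q_1$ and $Q_2$ be $B$ times the odd and the even part of the first sum in \eqref{unroll}. Let $R_k$ be $B$ times the inner sum with $|I|=2^{k+1}$. Let $k_0$ be the least integer with $(8/9)^{k_0}\le\sigma$, and assume $L>k_0$. Define
\[
P_k=R_k+\sum_{\ell\le k}(V_{\ell,k}-V_{\ell,k+1})\quad(0\le k<k_0),\qquad P_\infty=\sum_{k=k_0}^{L-1}R_k+\sum_{\ell=0}^LV_{\ell,\max\{\ell,k_0\}}.
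\]
The sums telescope, so $G=Q_1+Q_2+\sum_{k<k_0}P_k+P_\infty$.

\begin{lemma}\label{scales}
For $0\le m\le3$, $e\in\{1,2\}$ and $k<k_0$, we have everywhere
\[
\|\nabla^mQ_e\|\le C,\qquad\|\nabla^mP_k\|\le C2^kr_k^{-m},\qquad\|\nabla P_\infty\|\le C(4/3)^L,\qquad\|\nabla^2P_\infty\|\le C\sigma .
\]
\end{lemma}
\begin{proof}
Suppose that functions $g_i$ satisfy $\|\nabla^mg_i\|\le\lambda_i^m$ for $0\le m\le3$. By the Leibniz rule, their product satisfies the same bounds with $\sum_i\lambda_i$ in place of $\lambda_i$. For $|I|=2^k$, the factors of $B\Gamma_I$ satisfy these bounds with $\lambda_i=C/r_k,\dots,C/r_{L-1},C/R$. Therefore $\|\nabla^m(B\Gamma_I)\|\le Cr_k^{-m}$. Also $\|\nabla^mE_k\|\le C2^kr_k^{-m}$. Near any point only one block of each size contributes, so $\|\nabla^mQ_e\|\le C$ and $\|\nabla^mR_k\|\le C2^kr_k^{-m}$.

Next, $V_{\ell,k}-V_{\ell,k+1}=r_k\tilde\chi(\|w_\ell\|/r_k)$, where $\tilde\chi(t)=\chi(t)-\frac32\chi(2t/3)$ vanishes on $[0,1]$ and is constant on $[3,\infty)$. The $m$-th derivative of this difference is at most $Cr_k^{1-m}$. Since $(k+1)r_k\le C2^k$, the bound on $P_k$ follows.

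For $P_\infty$, sum the bounds on $R_k$, using $2^k/r_k=(4/3)^k$ and $2^k/r_k^2=(8/9)^k$. The terms $V$ in $P_\infty$ depend on disjoint sets of variables. Their sum has gradient at most $\sqrt{L+1}$ and Hessian at most $C/r_{k_0}\le C\sigma$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}
Fix a smooth function $\psi$ supported in $[-2,2]$ with $\psi(t)=t$ on $[-1,1]$. Let $\theta\in(0,1)$ be a small absolute constant, chosen in Lemma~\ref{valid}. Put $s=100\eps/(\theta\kappa^2)$, and let $T=2^L$ be the largest power of two with $20\theta\kappa s^2T\le\Delta$. For small $\eps$ we have $L>k_0$ and
\begin{equation}\label{T}
T\ge c\,\kappa^3\Delta/\eps^2 .
\end{equation}
Let $p=(L+1)p_0$ and $y=(\xi,\mu)\in\R^p\times\R$. For a function $P$ on $\R^p$ and $r\ge1$, write
\[
[P]_r(y)=\theta s^3r\,\psi\big(\mu/(sr)\big)\,P(\xi/s).
\]
The hard problem is
\begin{align}
F_i(x,y)&=\tfrac12\mu+\tfrac14\theta\kappa s^2P_\infty(\xi/s),\label{hardF}\\
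f_i(x,y)&=\sigma\|y\|^2-\tfrac12\langle x,\xi\rangle-\sum\nolimits_{k<k_0}[P_k]_{r_k}(y)-H_i(y),\label{hardf}
\end{align}
where $H_i=(n/|S_e|)\,[Q_e]_1$ for $i\in S_e$, $e=1,2$, and $H_i=0$ for all other agents. Note that $\frac1n\sum_iH_i=[Q_1+Q_2]_1$. Below, $O(\cdot)$ and $o(1)$ refer to $\eps\to0$ with $\kappa,\Delta,\theta$ fixed. They are uniform in $\omega$, the network, $p_0$ and the vectors $u_j$.

\begin{lemma}\label{valid}
For a suitable $\theta$ and all $\eps\le\eps_0$, problem \eqref{hardF}--\eqref{hardf} satisfies Assumption~\ref{A1} and \eqref{similar}. Moreover, with $\tilde w=\kappa x/(4s)$, we have $\|\nabla\Phi(x)\|>\eps$ whenever $|z_T(\tilde w)|<\frac12$ or $\|\tilde w\|>2R$.
\end{lemma}
\begin{proof}
\emph{Regularity.} In this part, $C$ does not depend on $\theta$. By Lemma~\ref{scales} and $n/|S_e|\le6\sqrt M$, for $m\le3$,
\begin{equation}\label{der}
\|\nabla^m[P_k]_{r_k}\|\le C\theta(8/9)^k(sr_k)^{3-m},\quad\|\nabla^m[Q_e]_1\|\le C\theta s^{3-m},\quad\|\nabla^mH_i\|\le C\theta\sqrt M\,s^{3-m}.
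\end{equation}
Since $\sqrt M\le\eps^{-1/2}$ and $k_0$ is fixed, the nonquadratic part of $f_i$ has gradient and Hessian $o(1)$. For small $\eps$ this gives $\nabla^2_{22}f_i\succeq\sigma I$, $\|\nabla^2f_i\|\le\frac12+3\sigma\le1$ and $\|\nabla_2f_i(0,0)\|\le\zeta$. Summing over $k$ gives $\|\nabla^3f\|\le C\theta$. By Lemma~\ref{scales}, $\|\nabla^2F_i\|\le C\theta$ and
\[
\|\nabla F_i\|\le\tfrac12+C\theta\kappa s\,T^{\log_2(4/3)}=\tfrac12+o(1),
\]
because $T=O(s^{-2})$ and $\log_2(4/3)<\frac12$. So (a) and (b) hold for small $\theta$.

For (c), consider two points at distance $t$. If $t\ge1$, then (c) follows from (a). Let $t<1$. The Hessian of $f_i+H_i$ changes by at most $C\theta t\le\omega(t)$. Since $\theta s\le2\eps$, the Hessian of $H_i$ changes by at most
\[
C\sqrt M\min\{\theta t,\eps\}\le C\sqrt\theta\,\sqrt{t\cdot M\min\{t,\eps\}}\le C\sqrt\theta\,\omega(t).
\]
Here we used $\omega(t)\ge t$ and $\omega(t)\ge M\min\{t,\eps\}$. Thus (c) holds for small $\theta$. We now fix $\theta$. Then \eqref{similar} follows from \eqref{der}.

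\emph{The hyperobjective.} Put $g(\xi)=\theta s^2\big(Q_1+Q_2+\sum_{k<k_0}P_k\big)(\xi/s)$. Then $g=O(s^2)$, $\nabla g=O(s)$ and $\nabla^2g=O(1)$ uniformly. For $|\mu|\le s$,
\[
f(x,y)=\sigma\|\xi\|^2+\sigma\mu^2-\tfrac12\langle x,\xi\rangle-\mu g(\xi).
\]
Define $X(\xi)=4\sigma\xi-\kappa g(\xi)\nabla g(\xi)$. Its second term is $O(s^3)$ and has derivative $O(s^2)$. So for small $\eps$, the map $X$ is a diffeomorphism of $\R^p$ with $\|\nabla X\|\le5\sigma$, and $|\kappa g/2|<s$. For $x=X(\xi)$, the point $(\xi,\kappa g(\xi)/2)$ is a critical point of $f(x,\cdot)$, and hence equals $y^*(x)$. Substituting it in \eqref{hardF} gives
\[
\Phi(X(\xi))=\tfrac14\theta\kappa s^2\,G(\xi/s),\qquad\text{and}\qquad\|\xi/s-\tilde w\|=O(s^2)\le\tfrac12 .
\]
By Lemma~\ref{grad}, $\Phi(0)\le0$ and $\inf\Phi\ge-20\theta\kappa s^2T\ge-\Delta$, which completes (d). Under either condition on $\tilde w$, the same lemma gives $\|\nabla G(\xi/s)\|\ge\frac14$. The chain rule then yields
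\[
\|\nabla\Phi(x)\|\ge\frac1{5\sigma}\cdot\frac{\theta\kappa s}{16}=\frac54\,\eps .\qedhere
\]
\end{proof}

For $0\le m<T$, the \emph{$m$-truncation} of the problem is obtained by replacing $u_j$ with $0$ for all $j>m$.

\begin{lemma}\label{hide}
Let $e\in\{1,2\}$ have the parity of $m+1$, and let $i\notin S_e$. Suppose that $w=\xi/s$ satisfies $\|w\|>2R$, or that $|z_j(w)|<\frac12$ for all $j>m$. Then $F_i$ and $f_i$ agree with their $m$-truncations near $(x,\xi,\mu)$.
\end{lemma}
\begin{proof}
If $\|w\|>2R$, then $B=0$ near $w$ and no $u_j$ appears. In the other case, recall that $a$, $b$ and $\varphi$ are constant on $[-\frac12,\frac12]$ and that $r_k\ge1$. So all $\Gamma_I$ and $E_k$ agree with their truncations near $w$. It remains to consider the terms $\Gamma_{\{j\}}\varphi_0(z_j)$ with $j>m$. The term $j=m+1$ does not occur in $f_i$. For $j\ge m+2$, the index $j$ lies in the right half of the block $J$ with $m(J)=j-1$. Hence $\Gamma_{\{j\}}$ contains the factor $b(z_{j-1}/r_{\ell(j-1)})$, which vanishes near $w$ in both problems.
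\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By \eqref{T}, we may assume that $K<(T-1)d$. Draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere. Put $\delta_i=\min\{\operatorname{dist}(i,S_1),d\}$ and
\[
t_j(i)=\begin{cases}(j-1)d+\delta_i,&j\text{ odd},\\ jd-\delta_i,&j\text{ even},\end{cases}\qquad m(i,t)=\#\{j\ge1:t_j(i)\le t\}.
\]
The numbers $t_j(i)$ are nondecreasing in $j$, and they differ by at most one between neighbors. Hence $m(i',t-1)\le m(i,t)$ whenever $i'$ is $i$ or a neighbor of $i$. Also $m(i,t)<T$ for $t\le K$. On $S_1$ we have $t_1=0$ and $t_{2l}=t_{2l+1}$, so $m(i,t)$ is odd. On $S_2$ we have $t_{2l-1}=t_{2l}$, so $m(i,t)$ is even. The parity condition of Lemma~\ref{hide} therefore always holds with $m=m(i,t)$.

Consider a modified run in which the queries of agent $i$ at time $t$ are answered by the $m(i,t)$-truncation. By induction on $t$, all data of this agent at time $t$, including its queries, are functions of the random bits and of $u_1,\dots,u_{m(i,t)}$. In particular, the final list is independent of $u_T$.

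If $w$ is independent of $u_j$, then $\mathbb E[z_j(w)^2\mid w]\le\|w\|^2/p_0$, and so
\[
\Pr\big(\|w\|\le2R\text{ and }|z_j(w)|\ge\tfrac12\big)\le16R^2/p_0 .
\]
Apply this to $w=\xi/s$ for every query of every agent $i$ at every time $t$, with every $j>m(i,t)$. Apply it also to $w=\kappa x/(4s)$ for every listed point, with $j=T$. There are at most $(n(K+1)+1)NT$ such events, and this number does not depend on $p_0$. For large $p_0$, none of them occurs with probability at least $2/3$.

In that case, Lemma~\ref{hide} shows that every answer in the modified run equals the true answer. The true run then coincides with the modified one, and by Lemma~\ref{valid} no listed point is $\eps$-stationary. Averaging over $u_1,\dots,u_T$ gives a fixed problem on which the algorithm fails with probability at least $2/3$.
\end{proof}

\subsection{Convergence Rate of Algorithm~\ref{alg}}
Assumption~\ref{A1}(a) implies that $y^*$ is $\kappa$-Lipschitz and $\|v^*\|\le\kappa$. Subtracting the linear systems for $v^*(x)$ and $v^*(x')$ and using (b) shows that $v^*$ is Lipschitz with constant $\kappa(1+\kappa)\cdot2\kappa\le4\kappa^3$. By \eqref{hg}, $\nabla\Phi$ is then Lipschitz with constant $8\kappa^3=1/\alpha$. The maps $g^k_{y,i}$ and $g^k_{v,i}$ are $1$-Lipschitz gradients of $\sigma$-strongly convex functions, so Lemma~\ref{solve} applies to them.

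\begin{lemma}\label{fd}
Let $\eps\le1$. For $\|v\|\le\kappa$ and $z,z'\in\R^{p+q}$,
\begin{equation}\label{lipD}
\|D_i(z,v)-D_i(z',v')\|\le\Lambda\|z-z'\|+\|v-v'\|.
\end{equation}
If collections $x,y$ satisfy $|x_\perp|,|y_\perp|\le\tau\eps/\Lambda$ and $|y-y^*(\bar x)|\le2\tau\eps$, then for every collection $v$,
\begin{equation}\label{bias}
\Big\|\frac1n\sum\nolimits_iD_i(x_i,y_i,v_i)-\big(\nabla\Phi(\bar x),0\big)\Big\|\le|v-v^*(\bar x)|+5\kappa\tau\eps .
\end{equation}
\end{lemma}
\begin{proof}
The quotient in \eqref{D} is $1$-Lipschitz in $v$. For $\|v\|\le\kappa$, its Jacobian in $(x,y)$ has norm at most $2\omega(h\kappa)/h\le2\omega(\eps)/h=2\kappa^2M/\tau$. This proves \eqref{lipD}.

By \eqref{lipD}, replacing every $(x_i,y_i,v_i)$ with $(\bar x,\bar y,v^*(\bar x))$ changes the average by at most $|v-v^*(\bar x)|+2\tau\eps$. The new average involves only $F$ and $f$. By Assumption~\ref{A1}(b), replacing its difference quotient with the exact Hessian-vector product costs at most $h\kappa^2=\tau\eps$. Replacing $\bar y$ with $y^*(\bar x)$ then costs at most $2(1+\kappa)\tau\eps$ and produces $(\nabla\Phi(\bar x),0)$. Adding the three errors gives \eqref{bias}.
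\end{proof}

\begin{lemma}\label{inv}
Let $\eps\le1$. For every $k\ge0$, each of the three trackers satisfies $\bar t^k=\bar d^k$ and $|t^k_\perp|\le\tau\eps$. Moreover,
\[
|x^k_\perp|,\,|y^k_\perp|\le\tau\eps/\Lambda,\qquad|y^k-y^*(\bar x^k)|\le2\tau\eps,\qquad|v^k-v^*(\bar x^k)|\le\eps/8 .
\]
\end{lemma}
\begin{proof}
The identity $\bar t^k=\bar d^k$ holds because $\Mix$ preserves averages. Let $\hat y^k$ and $\hat v^k$ be the zeros of $\sum_ig^k_{y,i}$ and $\sum_ig^k_{v,i}$. By strong convexity and \eqref{bias},
\begin{equation}\label{roots}
\|\hat y^k-y^*(\bar x^k)\|\le\kappa|x^k_\perp|\le\tau\eps,\qquad\|\hat v^k-v^*(\bar x^k)\|\le5\kappa^2\tau\eps=\eps/20 .
\end{equation}
The first estimate needs only the asserted bound on $x^k$, and the second needs only those on $x^k$ and $y^k$.

For $k=0$, the quantity $E$ of Lemma~\ref{solve} is at most $3\kappa\zeta$ in the first call and at most $3\kappa$ in the second. The three initial directions have norm at most $3\kappa(1+\zeta)$. The claims follow from \eqref{roots} and the choice of $\tau_0$. Here and below we use that $\cP_\kappa$ does not increase the distance to $v^*$.

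Let $k\ge1$, and set $y^{-1}=y^0$, $v^{-1}=v^0$. We verify the bounds in the order in which the algorithm computes the variables. First, $|x^k_\perp|\le\gamma\eps\le\tau\eps/\Lambda$ and $\|\bar x^k-\bar x^{k-1}\|\le\alpha\eps$. So $y^*(\bar x)$ moves by at most $\eps/8$, and $v^*(\bar x)$ by at most $\eps/2$. Consequently, any two consecutive iterates of $x$, $y$ or $v$ that satisfy the asserted bounds are within distance $\eps$.

Each direction $d^k$ uses only iterates computed before it. Hence Assumption~\ref{A1}(a) and \eqref{lipD} give $|d^k-d^{k-1}|\le3\Lambda\eps$ at the moment it is computed, and its tracker satisfies
\[
|t^k_\perp|\le\gamma(\tau\eps+3\Lambda\eps)\le\tau\eps .
\]

Now consider either call $\Solve_\tau(g-d+t;z)$, where $d=g(z)$. The shift $t-d$ has average zero, so it does not change the zero $\hat z$. Since $\|\bar t\|=\|\bar d\|\le|z-\hat z|$,
\[
E=|z-\hat z|+|g(\hat z)-g(z)+t|\le3|z-\hat z|+\tau\eps .
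\]
For $y$, we have $|y^{k-1}-\hat y^k|\le\eps/8+3\tau\eps$, so $E\le\eps$. The output is within $\tau\eps$ of $\hat y^k$. Together with \eqref{roots} and the subsequent mixing, this gives both bounds on $y^k$. For $v$, we have $|v^{k-1}-\hat v^k|\le\eps/8+\eps/2+\eps/20$, so $E\le4\eps$. Hence $|v^k-v^*(\bar x^k)|\le4\tau\eps+\eps/20\le\eps/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{inv} and \eqref{bias},
\[
|t^k_x-\nabla\Phi(\bar x^k)|\le\tau\eps+\eps/8+5\kappa\tau\eps\le\eps/4 .
\]
Suppose that $\|\nabla\Phi(\bar x^k)\|>\eps$. The average of $\cP_\eps[t_x^k]$ has norm at most $\eps$. It is within $\eps/4$ of $\eps\nabla\Phi(\bar x^k)/\|\nabla\Phi(\bar x^k)\|$, because $\cP_\eps$ is nonexpansive. By smoothness of $\Phi$,
\[
\Phi(\bar x^{k+1})\le\Phi(\bar x^k)-\tfrac34\alpha\eps\|\nabla\Phi(\bar x^k)\|+\tfrac12\alpha\eps^2<\Phi(\bar x^k)-\frac{\eps^2}{32\kappa^3}.
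\]
This cannot happen in all $\lceil32\kappa^3\Delta/\eps^2\rceil$ iterations.

Each iteration makes five calls to $\Mix_\gamma$ and two to $\Solve_\tau$. Since $\log(2/\gamma)\le\log M+C\log\kappa$, it takes at most $C(\log M+\sqrt\kappa\log^2\kappa)/\sqrt{1-\rho}$ rounds and $C\sqrt\kappa\log\kappa$ gradients per agent. The initialization takes at most $C\sqrt\kappa\log^2(\kappa(1+\zeta)/\eps)/\sqrt{1-\rho}$ rounds and $C\sqrt\kappa\log(\kappa(1+\zeta)/\eps)$ gradients. These costs are absorbed for $\eps\le\eps_0$.
\end{proof}

\subsection{The Lower Bound for SLDBO}
\begin{proof}[Proof of Theorem~\ref{fail}]
Put $e=2\eps$ and $\ell=\alpha e$, where $\alpha$ is now the step size in \eqref{sldbo}. Let $U$ be a function on $\R$ with
\[
U'(x)=\min\big\{e,\ \max\{0,\ x+e+\Delta/(2e)\}\big\}.
\]
Then $U'=e$ on $[-\Delta/(2e),\infty)$. For small $\eps$ this interval contains $[-2,\infty)$, and $U(0)-\inf U\le\Delta$. The constant $C$ in the theorem is fixed in Case~3.

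\emph{Case 1: $\omega(\ell)<C\eps$.} Take $f_i=\sigma y^2$ and $F_i=U(x)$. Then $y$ and $v$ stay at $0$, and $x_i^k=-k\ell$ as long as $k\ell\le\Delta/(2e)$. At these points $\Phi'=e$. The claim follows because $\ell\le\omega^{-1}(C\eps)$.

\emph{Case 2: $\ell\ge1$.} Take $f_i=\sigma y^2$ and $F_i=\frac{e\lambda}{2\pi}\sin(2\pi x/\lambda)$ with $\lambda=\ell/\lfloor\ell\rfloor\in[1,2]$. Assumption~\ref{A1} holds for small $\eps$. We have $x^k_i=-k\ell$ and $\Phi'(\bar x^k)=e$ for all $k$.

\emph{Case 3: $\ell<1$ and $\omega(\ell)\ge C\eps$.} Label the agents by $\pm$, and write each local variable as its average plus or minus a deviation, for example $x_\pm=\bar x\pm\tilde x$. We will force the trajectory
\begin{equation}\label{traj}
x^0_\pm=0,\qquad x^k_\pm=(k-2)\ell\pm(-1)^k\ell/4\quad(k\ge1).
\end{equation}
The recursion for $x$ and its tracker reads
\[
\bar x^{k+1}=\bar x^k-\alpha\bar d^k,\qquad\tilde x^{k+1}=\rho(\tilde x^k-\alpha\tilde t^k),\qquad\tilde t^k=\rho\tilde t^{k-1}+\tilde d^k-\tilde d^{k-1}.
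\]
It produces \eqref{traj} if $\bar d^0=e$, $\bar d^k=-e$ for $k\ge1$, and
\[
\tilde d^k=\tilde t^k+(1-\rho)\sum\nolimits_{j<k}\tilde t^j,\qquad\text{where }\ \tilde t^k=(\tilde x^k-\tilde x^{k+1}/\rho)/\alpha .
\]
The sequence $\tilde x^k$ and its partial sums are at most $\ell/4$ in absolute value. So $\tilde t^k$ and its partial sums are at most $3e/4$ in absolute value, and the required directions satisfy $|d^k_\pm-e|\le4e$.

Let $\mathcal X$ be the set of points in \eqref{traj}. They are multiples of $\ell/4$, and each nonzero point is visited once, by one agent. At $\xi=x^k_\pm$ define $c_\xi=\pm(e-d^k_\pm)$. The two definitions at $\xi=0$ agree because $\bar d^0=e$. With $\lambda=\ell/16$ and $\psi$ as in Appendix~\ref{sec:lower}, put
\[
F_\pm=U(x)+2\sigma y,\qquad f_\pm=\sigma y^2\pm\Pi,\qquad\Pi(x,y)=\lambda^2\,\psi(y/\lambda)\sum_{\xi\in\mathcal X}c_\xi\,\psi\big((x-\xi)/\lambda\big).
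\]
Then $f=\sigma y^2$, $y^*=0$, $v^*=1$ and $\Phi=U$. The supports of the summands have disjoint interiors. Hence $\|\nabla^2\Pi\|\le C\eps$ and $\|\nabla^3\Pi\|\le C\eps/\ell$ for an absolute constant $C$, which we take as the constant of the theorem. Since $\omega(t)\ge\omega(\ell)\min\{t/\ell,1\}$, Assumption~\ref{A1}(c) holds. The other parts hold for small $\eps$.

At a point $(\xi,0)$ with $\xi\in\mathcal X$, we have $\nabla_2f_\pm=0$, $\nabla^2_{22}f_\pm=2\sigma$ and $\nabla^2_{12}f_\pm=\pm c_\xi$. An agent at this point with $v=1$ therefore computes $d_y=d_v=0$ and $d_x=e\mp c_\xi$, which is the required direction. By induction, $y^k_\pm=0$, $v^k_\pm=1$ and \eqref{traj} hold for all $k$, whatever $\beta$ and $\eta$ are. All iterates lie in $[-2,\infty)$, so $\Phi'(\bar x^k)=2\eps$ for every $k$.
\end{proof}

\end{document}
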